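# Global convergence of policy gradient with logarithmically many learned Gaussians in sequential games

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play with learned mixtures of Gaussians performs well in large games with continuous actions, but its equilibrium guarantee covers only one Gaussian in one-shot convex-concave games. We replace the KL-divergence to the magnet with a divergence between moment matrices, which makes the components repel each other. We prove that the last iterate of the resulting tabular algorithm reaches exploitability $\epsilon$ from any non-degenerate initialization. This holds in every two-player zero-sum game with a fixed finite order of moves, perfect recall, and bounded, possibly discontinuous payoffs. For a fixed standard deviation $\sigma$, the algorithm needs $O(\log\frac1\epsilon/\log\log\frac1\epsilon)$ components per decision. This order is necessary even to represent an approximate equilibrium, and fixed means require $\Omega(\epsilon^{-1/2})$ components. These guarantees are against opponents with the same noise. We also show that an exact equilibrium can lose a constant to a noiseless opponent, however small $\sigma$ is. In Lipschitz games, adding noise to the observed actions repairs this with a nearly optimal number of components.

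## 1 Introduction

Bets, bids, and motor commands are real numbers, and a player who faces an adversary often has to randomize over them. The usual approach fixes a grid of actions and solves the resulting finite game. Regularized policy-gradient algorithms can do this without averaging strategies (Perolat et al., 2021; Sokota et al., 2023), but the grid has to grow polynomially with the desired accuracy.

Kubíček et al. (2026) proposed learning the grid. Their algorithm, *Magnetic Mixture Policy Optimization* (MMPO), keeps a few Gaussians at each decision and trains their weights and parameters in self-play. With five components, it matches a strong bot in no-limit Texas hold'em. Its theory, however, covers neither mixtures nor sequential games.

The main obstacle is that the payoff is not concave in the means. If all components sit at a poor local maximum, the policy gradient vanishes, and so does the gradient of the KL-divergence once the magnet is replaced. Kubíček et al. observe sensitivity to initialization in a one-dimensional game, and they regard it as inherent to moving actions by gradient steps.

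In this work, we show that a different regularizer removes the obstacle. We introduce *Repulsive Mixture Policy Optimization* (RMPO), which queries only the values and derivatives at its current means. We prove last-iterate convergence to an approximate equilibrium in sequential imperfect-information games, with no convexity or continuity assumption (Theorem 1). The number of components is logarithmic in $1/\epsilon$. For games of fixed depth, it is within a constant factor of the worst-case number needed to represent the solution (Theorem 2). The central tool is an inequality that bounds how well the policy gradient determines the value of every other action, wherever the means currently are (Lemma 1).

We then consider opponents who play without noise. In one-shot convex-concave games, the noise costs only $O(\sigma^2)$ (Kubíček et al., 2026, Theorem 2). In a simple poker game, we show that it costs half an ante for every $\sigma>0$. Perturbing the observed bets reduces the cost to $O(\sigma)$, so RMPO also yields approximate equilibria of the original game (Theorem 3).

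## 2 Background

Chance first draws an outcome $\omega$. Two players then make $H$ moves each, in a fixed order that may include dummy moves. A move is either *continuous*, with an action in $\mathbb R$, or *discrete*, with at most $A$ actions. Before its $h$-th action $a_h$, a player observes an information state $s_h$, which is a measurable function of $\omega$ and of all earlier actions. All spaces are standard Borel. We assume perfect recall: $(s_h,a_h)$ is a measurable function of $s_{h+1}$.

The payoffs are $u_1=u$ and $u_2=1-u$, where $u\in[0,1]$ is any measurable function of the play. Clipping and rounding can be included in $u$. A choice among folding, calling, and betting is a discrete move followed by a continuous one. A vector action is a sequence of scalar moves.

Let $I=[-1,1]$ and fix $\sigma\in(0,1]$. At a continuous state $s$, a policy specifies a probability measure $\pi(s)$ on $I$. It draws a mean $\mu\sim\pi(s)$ and plays $\mu+\sigma\xi$, where $\xi$ is standard normal. At a discrete state, $\pi(s)$ is a distribution over the actions. With expected payoffs $U_1=U$ and $U_2=1-U$, the exploitability is

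$$\mathcal E_\sigma(\pi)=\sup_{\nu_1}U(\nu_1,\pi_2)-\inf_{\nu_2}U(\pi_1,\nu_2).$$

The deviations $\nu_i$ may use arbitrary measures on $I$.

A *$K$-mixture* is a measure $\sum_{k=1}^K w_k\delta_{\mu_k}$ with positive weights and distinct means in $(-1,1)$. A profile of $K$-mixtures is *$d$-separated* if all weights and discrete probabilities are at least $d>0$, and the means at each state are at least $d$ from each other and from $\pm1$. We write $\langle\nu,f\rangle=\int f\,d\nu$ and $\operatorname{osc}f=\max f-\min f$.

## 3 Repulsive Mixture Policy Optimization

A $K$-mixture has $2K-1$ free parameters and is determined by its first $2K-1$ moments. Moment vectors form a convex set, so we regularize the mixture through its moments.

### 3.1 Regularizer

Let $v(x)=(1,x,\dots,x^{K-1})^\top$. For a probability measure $\nu$ on $I$, define

$$M(\nu)=\int\begin{pmatrix}(1+x)vv^\top&0\\0&(1-x)vv^\top\end{pmatrix}d\nu(x),\qquad B(\nu)=c_K-\log\det M(\nu),$$

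where $c_K$ makes $\min B=0$. The function $B$ is convex in $\nu$. For a $K$-mixture, the Vandermonde determinant gives

$$B(\pi)=c_K-2\sum_k\log w_k-\sum_k\log(1-\mu_k^2)-4\sum_{k<l}\log|\mu_k-\mu_l|.\tag{1}$$

The last term repels the means, with a strength that does not depend on their weights.

Let $\ell_1,\dots,\ell_K$ be the Lagrange polynomials of the means. In this basis $M(\pi)$ is diagonal, so

$$\kappa_\pi(x):=\operatorname{tr}\big(M(\pi)^{-1}M(\delta_x)\big)=\sum_k\frac{\ell_k(x)^2}{w_k}\Big(\frac{1+x}{1+\mu_k}+\frac{1-x}{1-\mu_k}\Big).\tag{2}$$

This polynomial has degree less than $2K$ and satisfies $\langle\pi,\kappa_\pi\rangle=2K$. It is large at the actions that $\pi$ covers poorly. Our replacement for the KL-divergence is

$$D(\nu,\pi)=B(\nu)-B(\pi)+\langle\nu-\pi,\kappa_\pi\rangle=\sum_j(\lambda_j-1-\log\lambda_j)\ge0,\tag{3}$$

where $\lambda_j$ are the eigenvalues of $M(\pi)^{-1}M(\nu)$.

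### 3.2 Update at one decision

Let $Q(\mu)$ be the value of playing the Gaussian with mean $\mu$. The gradient of $\langle\pi,Q\rangle$ in the weights and means consists of the numbers $Q(\mu_k)$ and $w_kQ'(\mu_k)$. They determine the Hermite interpolant $J_\pi Q$, the polynomial of degree less than $2K$ that matches $Q$ and $Q'$ at every mean.

Interpolation at arbitrary nodes can be very inaccurate, but our regularizer controls the error. Define

$$\|e\|=\max_I|e|+2\max_I|e'|,\qquad E_K(Q)=\min_{\deg p<2K}\|Q-p\|.$$

**Lemma 1.** *For every $K$-mixture $\pi$ and every $Q\in C^1(I)$, we have $|J_\pi Q-Q|\le2E_K(Q)\,\kappa_\pi$ on $I$.*

In round $t$, RMPO uses the current mixture $\pi^t$ as the magnet and forms $g^t=J_{\pi^t}Q^t$. The next mixture $\pi^{t+1}$ is the stationary point in $(w,\mu)$ of the surrogate

$$\mathcal L^t(\pi)=\langle\pi,g^t\rangle-\tau B(\pi)-\eta D(\pi,\pi^t).\tag{4}$$

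This point is unique up to relabeling, and the ordinary gradient flow of $\mathcal L^t$ converges to it from any start (Lemma 2). Finding it requires no further interaction with the game. At a discrete state we use $M(\nu)=\operatorname{diag}(\nu)$ and $g^t=Q^t$, so $B$ is the usual log-barrier.

### 3.3 Self-play

We use counterfactual values, defined through a fixed *reference* player. This player is uniform at discrete moves. At continuous moves its density is proportional to $\max_{\mu\in I}\phi_\sigma(a-\mu)$, where $\phi_\sigma$ is the density of $\mathcal N(0,\sigma^2)$. The normalizing constant is $1+\sqrt{2/\pi}/\sigma$.

Let $\rho_h^\nu$ be the likelihood ratio of a player's first $h$ actions under policy $\nu$, relative to the reference. Then

$$\rho^\nu_H\le\Lambda:=\max\{A,\,1+1/\sigma\}^H.$$

Thus $\Lambda$ is roughly the number of one player's action sequences that can be distinguished at resolution $\sigma$. It depends neither on $\epsilon$ nor on the number of chance outcomes.

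Let $\mathbb E_0$ denote expectation when both players follow the reference, and fix its regular conditional distributions. The action values of player $i$ are defined backwards from $V_{H+1}=u_i\rho_H^{\pi_{-i}}$:

$$\begin{aligned}q_h(s,a)&=\mathbb E_0[V_{h+1}\mid s_h=s,\ a_h=a],\\ Q_h(s,\mu)&=\mathbb E_\xi\,q_h(s,\mu+\sigma\xi),\\ V_h&=\langle\pi_i(s_h),Q_h(s_h,\cdot)\rangle-\tau\hat B(\pi_i(s_h)).\end{aligned}\tag{5}$$

Here $\hat B=\min\{B,1/(\tau H)\}$, and $Q_h=q_h$ at discrete states. All these values lie in $[-1,\Lambda]$.

In each round, both players apply (4) simultaneously at all states. For a target accuracy $\epsilon\in(0,1)$, we set

$$\begin{gathered}G=\Lambda+1,\quad m=\max\{2K,A\},\quad X=48GHm/\epsilon,\quad N=X\log X,\\ \tau=\frac{3G}{N},\qquad\gamma=\Big(\frac{\epsilon}{36GHN}\Big)^2,\qquad\eta=\frac{1-\gamma}{\gamma}\,\tau.\end{gathered}\tag{6}$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider any game of Section 2, and let*

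$$L=C\log\frac\Lambda\epsilon,\qquad K=\Big\lceil\frac{L}{\log(1+\sigma\sqrt L)}\Big\rceil.$$

*From any $d$-separated initial profile, RMPO satisfies $\mathcal E_\sigma(\pi^T)\le\epsilon$ for every*

$$T\ge T_0:=\frac2\gamma\log\frac{K(2/d)^{2K}}{\gamma}=\operatorname{poly}(\Lambda)\cdot\tilde O(\epsilon^{-4})\cdot\log\frac2d.$$

For a fixed game and $\sigma$, this gives $K=O(\log\frac1\epsilon/\log\log\frac1\epsilon)$. The initialization does not affect $K$, and all means may start in an arbitrarily small interval far from any good action.

The proofs are in Appendix A. The proof of Theorem 1 first shows that the repulsion reduces $\kappa_{\pi^t}$ faster than the interpolation error can increase it. After this phase, the policy gradient describes the whole action-value function accurately. A discounted regret bound then shows both that a discounted average of the iterates is nearly an equilibrium and that the last iterate is close to it. The algorithm never computes this average.

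If the payoff is already smooth, no noise is needed.

**Corollary 1.** *Consider a one-shot game $u:I^2\to[0,1]$. Run RMPO from a $d$-separated profile with $\sigma=0$, $\Lambda=1$, and $Q(\mu)=U_i(\delta_\mu,\pi_{-i})$. Then $\pi^T$ has exploitability at most $\epsilon$ for all $T\ge T_0$ in each of these cases:*

1. *$u$ is a polynomial of degree less than $2K$ in each variable.*
2. *$u$ is analytic near $I^2$ and $K=\lceil C'\log(2/\epsilon)\rceil$, for a suitable $C'$ depending on $u$.*

After rescaling, this covers all four scalar one-shot games of Kubíček et al. (2026), including the one in which MMPO is sensitive to initialization.

## 4 Optimality and robustness

The rules of the games used in this section are in Appendix B.

### 4.1 Number of components

**Theorem 2.** *There are absolute constants $c,c_1>0$ such that the following hold for games with $H=1$ and $A=2$.*

1. *Let $\epsilon\le1/4$, $(2\epsilon)^{c_1}\le\sigma\le1$, and $\ell=\log\frac1{2\epsilon}$. In some game, every profile with $\mathcal E_\sigma\le\epsilon$ uses at least $c\,\ell/\log(1+\sigma\sqrt\ell)$ components.*
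2. *For any $K$ means fixed in advance, there is a game in which every profile supported on them has $\mathcal E_\sigma\ge c\min\{1,(K\sigma)^{-2}\}$.*

The first part follows from an approximation bound of Ma et al. (2024). In its range, $L=O(\ell)$ for fixed $H$ and $A$, so the number of components in Theorem 1 is optimal in both $\sigma$ and $\epsilon$. The second part shows that, for fixed $\sigma$, learning the means reduces this number exponentially.

### 4.2 Opponents without noise

We call a game with continuous actions in $I$ *Lipschitz with exact observations* if it has two properties:

- The payoff is $C_u$-Lipschitz in each continuous action.
- Each information state consists of a signal, the player's own earlier actions, and the exact values of some earlier continuous actions of the opponent. The signal depends only on $\omega$ and the earlier discrete actions, and it determines which actions are shown.

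Continuous Kuhn and Leduc poker are examples. In training, the players observe the unclipped actions, and the payoff uses the actions clipped to $I$. A trained policy acts in the original game by playing its clipped action and remembering the unclipped one. We write $\mathcal E_0$ for the exploitability in the original game against arbitrary strategies.

The *dithered* policy $\tilde\pi$ makes one more change. When it first sees a continuous action $a$ of the opponent, it records $a+\sigma\xi$ with fresh noise, and it uses this record from then on.

**Theorem 3.** *The following hold for Lipschitz games with exact observations.*

1. *There is a poker game in which, for every $\sigma>0$, profiles with $\mathcal E_\sigma=0$ exist, and all of them have $\mathcal E_0$ of at least half an ante.*
2. *Every profile satisfies $\mathcal E_0(\tilde\pi)\le\mathcal E_\sigma(\pi)+2C_uH\sigma$. Hence, for fixed $H$, $A$, and $C_u$, dithered RMPO reaches $\mathcal E_0\le\epsilon$ in $\operatorname{poly}(1/\epsilon)$ rounds with $K=O(\epsilon^{-1}\sqrt{\log(2/\epsilon)})$.*
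3. *For every $K$, there is a game with $H=1$, $A=2$, and $C_u\le1$ in which every mixture of $K$ Gaussians, with arbitrary means and variances, has $\mathcal E_0=\Omega(1/K)$.*

In the first part, the caller must randomize to be safe. At equilibrium it instead responds deterministically to the exact bet and lets the bettor's noise do the randomizing. A noiseless bettor can therefore choose the response it gets.

The third part shows that the logarithmic count cannot extend to noiseless opponents in general sequential games. The count in the second part is optimal up to a factor $\sqrt{\log(2/\epsilon)}$.

## 5 Related Work

*Regularized policy-gradient algorithms* have iterate guarantees in finite games (Perolat et al., 2021; Sokota et al., 2023; Liu et al., 2023; 2024), including with the log-barrier (Fiegel et al., 2026). Update (4) has the form of magnetic mirror descent. Our analysis borrows its three-point argument, along with the counterfactual decomposition of Zinkevich et al. (2007) and the performance difference identity of Kakade & Langford (2002). For continuous actions, Becker & Sunberg (2026) use normalizing flows and leave convergence rates open. We know of no earlier global guarantee for learned finite mixtures in sequential imperfect-information games.

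*Particle methods* move weighted atoms in one-shot games. Domingo-Enrich et al. (2020) analyze the limit of infinitely many particles, and Wang & Chizat (2022) prove local convergence near a non-degenerate equilibrium. For a minimization problem, Logarajah et al. (2026) exclude spurious local minima by counting double zeros at the particles, which is related to the uniqueness argument in Lemma 2.

*Moment methods* for polynomial games go back to Dresher et al. (1950), and Parrilo (2006) solves these games by semidefinite programming. The barrier $B$, its factorization (1), and the inverse Christoffel function (2) are classical (Karlin & Shapley, 1953; Nesterov, 2000; De Castro et al., 2019). Mladenovic et al. (2022) exploit hidden convexity in games through natural gradients. Lemma 1 lets us use these ideas when the values are not polynomials and only the policy gradient is available.

*Action abstraction* has error bounds for Lipschitz games (Kroer & Sandholm, 2015). Dithering is a form of randomized action translation (Ganzfried & Sandholm, 2013) and resembles randomized smoothing (Cohen et al., 2019). The failure it repairs resembles purification (Harsanyi, 1973), with the noise supplied by the opponent.

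## 6 Conclusion

With a repulsive regularizer, self-play with learned Gaussians converges globally in sequential games, using only as many components as the worst case requires for representation. Against noiseless opponents, training with noise is not sufficient by itself, but dithering the observations is.

The analysis has three limitations. It assumes exact counterfactual values and separate parameters at every information state, so it does not cover sampling or neural networks. The standard deviation is fixed during training. Finally, the number of rounds is polynomial in $\Lambda$, and therefore exponential in the depth of the game. We have not evaluated RMPO experimentally.

## A Proofs

**Fact 1.**

1. (Markov–Lukács; Szegő, 1975, Theorem 1.21.1.) A polynomial of degree less than $2K$ that is nonnegative on $I$ equals $(1+x)S_++(1-x)S_-$, where $S_\pm$ are sums of squares of polynomials of degree less than $K$.
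2. (Bernstein; Trefethen, 2013, Theorem 8.1.) Let $f$ be analytic with $|f|\le R$ inside the ellipse with foci $\pm1$ and minor semi-axis $y$. Its $j$-th Chebyshev coefficient has magnitude at most $2R(y+\sqrt{1+y^2})^{-j}\le2R(1+y)^{-j}$.
3. (Ma et al., 2024, Theorem 1 and Remark 1.) There are absolute constants $c,c_1>0$ with the following property. Let $\zeta\in(0,1)$, $\sigma\ge\zeta^{c_1}$, and $\ell=\log(1/\zeta)$. For some probability measure $P$ on $I$, every $\nu$ with $\mathrm{TV}(\nu*\phi_\sigma,P*\phi_\sigma)\le\zeta$ has at least $c\,\ell/\log(1+\sigma\sqrt\ell)$ support points.

Below, *polynomial* means a polynomial of degree less than $2K$. At a discrete state, every function of the action counts as a polynomial, $J_\pi$ is the identity, $E_K=0$, and $\kappa_\pi(a)=1/\pi(a)$. With these conventions, Lemmas 1–3 also hold at discrete states. At every state, $M$ has size at most $m$ and $\langle\pi,\kappa_\pi\rangle\le m$. We write $\pi^\circ$ for a minimizer of $B$.

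**Proof of Lemma 1.** Let $p$ attain $E_K(Q)$, and let $e=Q-p$. Let $e_{kl}=e_{lk}$ be the affine function that agrees with $e$ at $\mu_k$ and $\mu_l$, or the tangent at $\mu_k$ if $k=l$. We claim that

$$J_\pi e=\sum_{k,l}\ell_k\ell_l\,e_{kl}.$$

This identity is modeled on the Daleckii–Krein divided-difference formula, and we verify it directly. The right side has degree less than $2K$ and equals $e(\mu_j)$ at $\mu_j$. Since $\sum_l\ell_l=1$, its derivative there is

$$e'(\mu_j)+2e(\mu_j)\sum_l\ell_l'(\mu_j)=e'(\mu_j).$$

The claim follows from the uniqueness of Hermite interpolation.

By the mean value theorem, $|e_{kl}|\le\|e\|$ on $I$. The last factor in (2) is at least $\frac{1+x}2+\frac{1-x}2=1$. The Cauchy–Schwarz inequality therefore gives

$$1\le\Big(\sum_k|\ell_k|\Big)^2\le\sum_k\frac{\ell_k^2}{w_k}\le\kappa_\pi.$$

Hence $|J_\pi Q-Q|=|J_\pi e-e|\le\|e\|(\kappa_\pi+1)\le2\|e\|\kappa_\pi$. ∎

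**Lemma 2.** *Let $F$ be a polynomial and let $c>0$. Among $K$-mixtures, $\langle\pi,F\rangle-cB(\pi)$ has exactly one stationary point $\pi$ up to relabeling, and its gradient flow converges to this point. The function $F+c\kappa_\pi$ is constant, and every $\nu$ with $B(\nu)<\infty$ satisfies*

$$\langle\nu,F\rangle-cB(\nu)=\langle\pi,F\rangle-cB(\pi)-cD(\nu,\pi).\tag{7}$$

*Proof.* By (1), $B$ tends to infinity at the boundary of the parameter set. The superlevel sets of the objective are thus compact, and a maximizer exists. Differentiating the log-determinant gives

$$\partial B/\partial w_k=-\kappa_\pi(\mu_k),\qquad\partial B/\partial\mu_k=-w_k\kappa_\pi'(\mu_k).$$

At a stationary point, $F+c\kappa_\pi$ therefore has the same value and zero derivative at all $K$ means. Its degree is less than $2K$, so it is constant. Together with (3), this gives (7).

By (7), any two stationary points have $D=0$, so their moments agree up to order $2K-1$. Their difference has at most $2K$ atoms and annihilates all polynomials, so it is zero. Finally, the gradient flow stays in a compact set and accumulates only at stationary points, of which there are finitely many. It therefore converges. ∎

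The unique maximizer depends continuously on $F$, so the iterates of RMPO are measurable policies.

**Lemma 3.** *Every polynomial $p$ satisfies $|\langle\nu-\pi,p\rangle|\le\operatorname{osc}(p)\sqrt{2D(\nu,\pi)}$.*

*Proof.* We may assume $\min p=0$. By Fact 1.1, there is a matrix $Y\succeq0$ with $\langle\nu,p\rangle=\operatorname{tr}(YM(\nu))$ for all $\nu$. Let $\lambda=\min\{1,\min_j\lambda_j\}$. Then $M(\nu)\succeq\lambda M(\pi)$, so

$$\langle\pi-\nu,p\rangle\le(1-\lambda)\langle\pi,p\rangle\le(1-\lambda)\operatorname{osc}p.$$

By (3), $D(\nu,\pi)\ge\lambda-1-\log\lambda\ge(1-\lambda)^2/2$. The same argument applies to $-p$. ∎

**Lemma 4.** *Let $Q=q*\phi_\sigma$ with $|q|\le G$. If $L\ge1$ and $K\ge L/\log(1+\sigma\sqrt L)$, then $E_K(Q)\le384\,GK^2\sigma^{-3}e^{-L}$.*

*Proof.* The function $Q$ is entire, and $|Q(z)|\le Ge^{(\operatorname{Im}z)^2/2\sigma^2}$. Apply Fact 1.2 with $y=\sigma\sqrt L$, and let $r=1+y$. Then $1-1/r\ge\sigma/2$ and $r^{-2K}\le e^{-2L}$. The $j$-th Chebyshev polynomial has norm $\|\cdot\|$ equal to $1+2j^2\le3j^2$. Truncating the series gives

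$$\begin{aligned}E_K(Q)&\le6Ge^{L/2}\sum_{j\ge2K}j^2r^{-j}\\&\le24GK^2e^{L/2}r^{-2K}\sum_{j\ge0}(1+j)^2r^{-j}\\&\le48GK^2e^{-L}(2/\sigma)^3.\qquad∎\end{aligned}$$

For a policy $\nu$ of player $i$ and a function $f$ of its states, define

$$S_\nu[f]=\sum_{h=1}^H\mathbb E_0\big[\rho^\nu_{h-1}f(s_h)\big],$$

with $\rho_0^\nu=1$. This is integration against a measure of total mass $H$. Inside $S_\nu$, policies and action values are evaluated at the current state.

**Lemma 5.** *Let $Q$ be the action values of player $i$ at a profile $\pi$. For every policy $\nu$ of player $i$,*

$$U_i(\nu,\pi_{-i})-U_i(\pi)+\tau S_{\pi_i}[\hat B(\pi_i)]=S_\nu\big[\langle\nu-\pi_i,Q\rangle+\tau\hat B(\pi_i)\big].$$

*The identity also holds if the penalty $\tau\hat B$ is removed both here and in (5).*

*Proof.* By perfect recall, $\rho_h^\nu$ is a function of $(s_h,a_h)$, and $\rho_{h-1}^\nu$ is a function of $s_h$. Under the reference, $a_h$ is independent of $s_h$. Therefore

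$$\mathbb E_0[\rho_h^\nu V_{h+1}]=\mathbb E_0[\rho_h^\nu q_h(s_h,a_h)]=\mathbb E_0\big[\rho_{h-1}^\nu\langle\nu(s_h),Q_h(s_h,\cdot)\rangle\big].$$

Subtract $\mathbb E_0[\rho_{h-1}^\nu V_h]$ and sum over $h$. Since $\mathbb E_0[\rho_H^\nu V_{H+1}]=U_i(\nu,\pi_{-i})$, the right side of the lemma equals $U_i(\nu,\pi_{-i})-\mathbb E_0V_1$. Taking $\nu=\pi_i$ shows that $\mathbb E_0V_1=U_i(\pi)-\tau S_{\pi_i}[\hat B(\pi_i)]$. ∎

**Assumption 1.** At every state and profile, with or without the penalty, the action-value function satisfies $\operatorname{osc}Q\le G$ and $E_K(Q)\le\gamma$.

We verify this assumption in the proof of Theorem 1. Since $N\le X^2$ and $G\ge2$, the parameters (6) satisfy

$$\tau Hm\log N\le\epsilon/8,\qquad\gamma\le\tau/8,\qquad\tau N\ge6,\qquad m\log N\le N.\tag{8}$$

Let $N_0=K(2/d)^{2K}$ and $t_0=\lceil(2/\gamma)\log N_0\rceil$. By (2), a $d$-separated initial profile has $\kappa_{\pi^0}\le N_0$ at every state.

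**Lemma 6.** *Under Assumption 1, at every state and for all $t\ge t_0$, we have $\kappa_{\pi^t}\le N$ and $\hat B(\pi^t)=B(\pi^t)\le m\log N$. Moreover, every $\nu$ with $B(\nu)<\infty$ satisfies*

$$\langle\nu-\pi^t,Q^t\rangle-\tau B(\nu)+\tau B(\pi^t)\le\frac\tau\gamma\Big[(1-\gamma)D(\nu,\pi^t)-D(\nu,\pi^{t+1})\Big]+9\tau\gamma N^2.\tag{9}$$

*Proof.* Write $\kappa_t=\kappa_{\pi^t}$. Up to a constant, (4) is the objective of Lemma 2 with $F=g^t-\eta\kappa_t$ and $c=\tau+\eta=\tau/\gamma$. Hence

$$\kappa_{t+1}=(1-\gamma)\kappa_t-\frac\gamma\tau g^t+\text{const}.\tag{10}$$

Lemma 1 and (8) give $\operatorname{osc}g^t\le G+\frac\tau2\max\kappa_t$. Also $\max\kappa_t\le\operatorname{osc}\kappa_t+m$, because $\langle\pi^t,\kappa_t\rangle\le m$. Thus, for all $t\ge0$,

$$\operatorname{osc}\kappa_{t+1}\le(1-\gamma/2)\operatorname{osc}\kappa_t+\gamma(G/\tau+m/2).$$

For $t\ge t_0$, this yields $\max\kappa_t\le1+2G/\tau+2m\le3G/\tau=N$.

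The matrix $M(\pi^t)^{-1}M(\pi^\circ)$ has positive eigenvalues, trace $\langle\pi^\circ,\kappa_t\rangle\le N$, and log-determinant $B(\pi^t)$. So $B(\pi^t)\le m\log N$, which is below $1/(\tau H)$ by (8).

Next, (10) gives $\operatorname{osc}(\kappa_{t+1}-\kappa_t)\le\gamma(N+G/\tau+N/2)\le2\gamma N$. By (3) and Lemma 3,

$$D(\pi^t,\pi^{t+1})+D(\pi^{t+1},\pi^t)=\langle\pi^t-\pi^{t+1},\kappa_{t+1}-\kappa_t\rangle\le2\gamma N\sqrt{2D(\pi^t,\pi^{t+1})}.$$

Hence $D(\pi^t,\pi^{t+1})\le8\gamma^2N^2$. Applying (7) to $\nu$ and to $\pi^t$ and subtracting gives

$$\langle\nu-\pi^t,g^t\rangle-\tau B(\nu)+\tau B(\pi^t)=\frac\tau\gamma\Big[(1-\gamma)D(\nu,\pi^t)-D(\nu,\pi^{t+1})+D(\pi^t,\pi^{t+1})\Big].$$

Finally, $g^t=Q^t$ on the support of $\pi^t$. By Lemma 1, $|g^t-Q^t|\le2\gamma N\le\tau\gamma N^2$ everywhere. This proves (9). ∎

**Proposition 1.** *Under Assumption 1, $\mathcal E_\sigma(\pi^T)\le\epsilon$ for all $T\ge T_0$.*

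*Proof.* Write $\mathcal B(\nu)=S_\nu[B(\nu)]$ and $\mathcal D(\nu,\pi_i)=S_\nu[D(\nu,\pi_i)]$. Call a policy *interior* if $B\le m\log N$ at every state.

*Discounted regret.* Let $\nu_i$ be interior. Apply $S_{\nu_i}$ to (9) and use Lemma 5. For $t\ge t_0$,

$$\begin{aligned}&U_i(\nu_i,\pi^t_{-i})-U_i(\pi^t)-\tau\mathcal B(\nu_i)+\tau\mathcal B(\pi_i^t)\\&\qquad\le\frac\tau\gamma\Big[(1-\gamma)\mathcal D(\nu_i,\pi_i^t)-\mathcal D(\nu_i,\pi_i^{t+1})\Big]+9H\tau\gamma N^2.\end{aligned}\tag{11}$$

Let $\theta=(1-\gamma)^{T-t_0}$, which is at most $\gamma$ because $T\ge T_0$. Average (11) over $t_0\le t<T$ with the weights $\alpha_t=\gamma(1-\gamma)^{T-1-t}/(1-\theta)$. The divergence terms telescope to

$$\frac{\tau}{1-\theta}\Big[\theta\,\mathcal D(\nu_i,\pi_i^{t_0})-\mathcal D(\nu_i,\pi_i^T)\Big]\le H\tau\gamma N^2-\tau\mathcal D(\nu_i,\pi_i^T).$$

Here we used $\mathcal D(\nu_i,\pi_i^{t_0})\le H(m\log N+N)\le2HN$, which follows from (3) and Lemma 6.

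*The average policy.* At a state $s_h$, define

$$\bar\pi_i(s_h)=\frac{\sum_t\alpha_t\,\rho_{h-1}^{\pi_i^t}\,\pi_i^t(s_h)}{\sum_t\alpha_t\,\rho_{h-1}^{\pi_i^t}}.$$

By induction on $h$, we have $\rho_h^{\bar\pi_i}=\sum_t\alpha_t\rho_h^{\pi_i^t}$. So, against any opponent, the payoff of $\bar\pi_i$ is the weighted average of the payoffs of the $\pi_i^t$. By convexity of $B$, the policy $\bar\pi_i$ is interior and $\mathcal B(\bar\pi_i)\le\sum_t\alpha_t\mathcal B(\pi_i^t)$.

Add the averaged inequalities of the two players and use $U_1+U_2=1$. For all interior $\nu_1,\nu_2$,

$$U(\nu_1,\bar\pi_2)-U(\bar\pi_1,\nu_2)+\tau\sum_i\Big[\mathcal B(\bar\pi_i)-\mathcal B(\nu_i)+\mathcal D(\nu_i,\pi_i^T)\Big]\le\Delta,\tag{12}$$

where $\Delta=20H\tau\gamma N^2\le\tau\epsilon^2/(64G^2H)$.

*The average is nearly an equilibrium.* Given any deviation $\nu_i'$, let $\nu_i=(1-1/N)\nu_i'+\pi^\circ/N$ at every state. Then $M(\nu_i)\succeq M(\pi^\circ)/N$, so $\nu_i$ is interior. The change alters the play with probability at most $H/N$. Since $\mathcal B$ and $\mathcal D$ are nonnegative, (12) and (8) give

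$$\mathcal E_\sigma(\bar\pi)\le\Delta+2\tau Hm\log N+2H/N\le\Delta+\epsilon/4+2H/N.$$

*The last iterate is close to the average.* Taking $\nu=\bar\pi$ in (12) gives $\sum_i\mathcal D(\bar\pi_i,\pi_i^T)\le\Delta/\tau$.

Fix any opponent policy $\nu_{-i}$, and let $Q$ be the action values without penalty at $(\pi_i^T,\nu_{-i})$. At each state, $Q$ is within $\gamma$ of a polynomial whose oscillation is at most $2G$. By Lemmas 5 and 3,

$$\begin{aligned}U_i(\bar\pi_i,\nu_{-i})-U_i(\pi_i^T,\nu_{-i})&=S_{\bar\pi_i}\big[\langle\bar\pi_i-\pi_i^T,Q\rangle\big]\\&\le2G\,S_{\bar\pi_i}\Big[\sqrt{2D(\bar\pi_i,\pi_i^T)}\Big]+2H\gamma.\end{aligned}$$

The bound does not depend on $\nu_{-i}$. Summing over the players and applying the Cauchy–Schwarz inequality,

$$\mathcal E_\sigma(\pi^T)\le\mathcal E_\sigma(\bar\pi)+4G\sqrt{H\Delta/\tau}+4H\gamma\le\tfrac34\epsilon+\Delta+2H/N+4H\gamma.$$

Each of the last three terms is at most $\epsilon/12$. ∎

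**Proof of Theorem 1.** At a continuous state, every action-value function is the Gaussian convolution of a function with values in $[-1,\Lambda]$. So $\operatorname{osc}Q\le G$, and Lemma 4 applies.

We have $K\le3L/\sigma$, $G\le2\Lambda$, and $H,A,1/\sigma\le\Lambda$. Hence $384GK^2\sigma^{-3}/\gamma$ is bounded by a fixed polynomial in $L$ and $\Lambda/\epsilon$. Since $\Lambda/\epsilon\ge2$, this polynomial is at most $e^L=(\Lambda/\epsilon)^C$ for a large absolute constant $C$. Assumption 1 follows, and Proposition 1 gives the result. The estimate of $T_0$ follows from $1/\gamma=O(G^4H^4m^2\epsilon^{-4}\log^2X)$. ∎

**Proof of Corollary 1.** Each player has a single state. Lemma 5 then follows from bilinearity, and $\bar\pi_i$ is the ordinary weighted average. Lemma 6 and Proposition 1 use the reference player nowhere else, so they hold with $\sigma=0$.

In the polynomial case, $E_K(Q)=0$. In the analytic case, all action-value functions are uniformly bounded on a common ellipse. By Fact 1.2, $E_K(Q)$ decays exponentially in $K$, while $1/\gamma$ is at most polynomial in $K/\epsilon$. Assumption 1 therefore holds in both cases. ∎

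**Proof of Theorem 2.** Consider the imitation game with target $P$. Player 1 earns $1/2$ against every opponent by playing $P$. A best response holds the policy $\pi_1$ to $\frac12(1-\mathrm{TV}(\pi_1*\phi_\sigma,P*\phi_\sigma))$. So $\mathcal E_\sigma(\pi)$ is at least half of this total variation distance. The first part follows from Fact 1.3 with $\zeta=2\epsilon$.

For the second part, some $x\in I$ is at distance at least $1/K$ from all the fixed means. Let $P=\delta_x$ and consider the event $|a-x|\le\sigma$. Under a Gaussian whose mean is $z\sigma$ away from $x$, its probability is $\psi(z)=\Pr(|\xi+z|\le1)$. This function is even and strictly decreasing for $z>0$, with $\psi''(0)<0$. Therefore $\psi(0)-\psi(z)\ge c'\min\{1,z^2\}$ for an absolute constant $c'>0$. Every component has $z\ge1/(K\sigma)$, which gives the bound. ∎

**Proof of Theorem 3.**

*Part 1.* Consider the clairvoyance game. The policies of Player 1 form a weakly compact convex set of measures. The calling functions of Player 2 form a weak-* compact convex subset of $L^\infty$. The payoff is affine and continuous in each argument, so a profile with $\mathcal E_\sigma=0$ exists by the minimax theorem (Sion, 1958).

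In such a profile, Player 1 bets with positive probability. Otherwise it could gain by betting with mean $1$: with the winning hand if positive bets are called with positive probability, and with the losing hand if they are not.

Let $f_W(a)$ and $f_L(a)$ be the joint densities of betting with action $a$ and holding the winning or the losing hand. Both are analytic on $\mathbb R$, and their sum is positive everywhere. For $a\in(-1,1)$, Player 2 gains

$$\Gamma(a)=(3+a)f_L(a)-(1+a)f_W(a)$$

by calling instead of folding. This expression is analytic on $\mathbb R$, and $\Gamma(-2)=f_L(-2)+f_W(-2)>0$. It thus has finitely many zeros in $I$, and Player 2's response is deterministic at almost every $a\in I$.

If Player 2 surely folds at some $a\in I$, a noiseless Player 1 earns $1$ by always making that bet. Otherwise Player 2 calls almost everywhere on $I$. Player 1 then earns arbitrarily close to $(3-1)/2=1$ by betting nearly $2$ with the winning hand and checking the losing hand.

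On the other hand, Player 2 can call each bet $b$ with probability $2/(2+b)$. The losing hand then earns $-1$, and the winning hand earns at most $1+2b/(2+b)\le2$. This holds every policy of Player 1 to $1/2$, so $\mathcal E_0\ge1/2$.

*Part 2.* Fix a strategy $y$ of the opponent in the original game. By conditioning on its private randomness, we may assume that it is deterministic. Define a policy $y'$ in the training game that uses the action of $y$ as its mean, or as its action at discrete moves. It supplies $y$ with the clipped observations and with its own earlier means. By perfect recall, it can recompute these means from its information state.

Couple the noise of $y'$ with the dithering noise of $\tilde\pi_i$. By induction over the moves, $\pi_i$ receives the same information states in both games, and so does $y$. The two plays differ only in the noise on the opponent's continuous actions. Hence

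$$U_i(\tilde\pi_i,y)\ge U_i(\pi_i,y')-C_uH\sigma.$$

Taking the infimum over $y$ and summing over $i$ proves the inequality. The remaining claim follows from Theorem 1 with accuracy $\epsilon/2$ and $\sigma=\min\{1,\epsilon/(4C_uH)\}$.

*Part 3.* Consider the hidden target game with $n=20K$. Player 1 secures $1/2$ by playing its target when it has one, and a uniformly random target when it is free. Now suppose that it plays a clipped mixture of $K$ Gaussians when it is free.

Delete every target at distance less than $2/n$ from a clipped mean. At most $2K$ targets are deleted. Let $f(a)$ be the distance from $a$ to the remaining targets, capped at $1/n$, and let Player 2 guess "free" with probability $f(a)$. Since $f(a)\le f(z)+|a-z|$ for a target $z$, Player 1 earns at most

$$\tfrac12\big(1-\mathbb E_{\rm free}f(a)+\mathbb Ef(z)\big),\qquad\text{where }\mathbb Ef(z)\le\frac{2K}{n^2}=\frac{0.1}{n}.$$

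A component with standard deviation at most $1/n$ lands within $1/n$ of its mean with probability at least $2/3$. In that case $f=1/n$.

For a wider component, let $W$ be the set of reals at distance at least $1/(2n)$ from the lattice that extends the targets. The sets $W$ and $W+1/n$ cover $\mathbb R$, and their probabilities differ by at most $1/\sqrt{2\pi}<0.4$. So $W$ has probability at least $0.3$. On $W$, the clipped action has $f\ge1/(2n)$.

In both cases the component has $\mathbb Ef\ge0.15/n$. Hence $\mathcal E_0\ge\frac12(0.15-0.1)/n=1/(800K)$. ∎

## B Games

Payoffs are given for Player 1, before an affine rescaling to $[0,1]$.

**Imitation game.** The game is parametrized by a probability measure $P$ on $I$. Player 1 plays a continuous action. Depending on a fair coin, Player 2 sees either this action or an independent sample from $P*\phi_\sigma$, and it guesses the coin. Player 1 receives $1$ if the guess is wrong and $0$ otherwise.

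**Clairvoyance game** (Chen & Ankenman, 2006). Both players pay an ante of $1$. Player 1 privately receives the winning or the losing hand with equal probability. It either checks, which leads to a showdown for $\pm1$, or chooses $a\in I$ and bets $b=1+a$. Player 2 sees $a$ and either folds, giving Player 1 a payoff of $1$, or calls, which leads to a showdown for $\pm(1+b)$.

**Hidden target game.** With probability $1/2$, Player 1 is privately told that it is free. Otherwise it receives a private target $z$, uniform on $\{-1+(2j-1)/n:1\le j\le n\}$. It plays $a\in I$. Player 2 sees $a$ and guesses whether Player 1 is free. Player 1 receives $1$ if the guess is wrong, and it pays $|a-z|$ if it had a target.
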